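# A short proof of the Murtagh-Sargent convergence theorem, with the choice of steps made precise

Claude

*Autonomous unpublished manuscript*

A theorem of Murtagh and Sargent concerns a smooth function with a compact level set, and search directions which are comparable in length with the gradient and uniformly non-orthogonal to it. It asserts that steps giving a sufficient decrease can be chosen so that the iterates approach the set of stationary points. This paper proves it by using one consequence of the definition of a derivative twice, with no Taylor expansion, curvature condition or estimate of the step-length. Sufficient decrease alone does not guarantee convergence, and the sequences of step-lengths for which it does are shown to be exactly those which are not absolutely summable.

## 1. Introduction

In their study of variable-metric methods, Murtagh and Sargent (1970) gave conditions under which the iterates approach the stationary points of a general function. Their theorem says that each step can be made to satisfy a sufficient-decrease test, and that convergence follows with the steps so chosen. The proof rests on a second-order Taylor expansion and a bound on the Hessian matrix. Gradient-related methods were taken up again by Sargent and Sebastian (1973) and by Polak, Sargent and Sebastian (1974).

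Results of this kind are now usually proved through the backtracking rule of Armijo (1966) or the curvature condition of Wolfe (1969). In each case the main work is to show that the steps are not too short.

The proof given here avoids that work. Each step minimises, along the search direction, the function plus a linear term. Comparison with the zero step gives the sufficient-decrease test, and comparison with one fixed step gives convergence. The modified function is that of Moré and Sorensen (1984), and the second comparison is the classical argument for exact minimisation along the line (Curry, 1944; Polak, 1971). Only their combination is offered as new.

The original statement needs one clarification. Read as asserting that a suitable choice of steps exists, it is true, and we prove it in full under weaker hypotheses. Read as asserting convergence for *every* choice which passes the test, it is false. We prove this second form for step-lengths which are not absolutely summable, and show that no weaker condition on the step-lengths alone will do.

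## 2. The minimisation scheme

Let $f$ be a real function on a set $U\subset E^n$, with gradient $g$ and Hessian matrix $H$. Vector norms are Euclidean, and matrices carry the induced norm. For a given constant $c$, put

$$\Omega=\{x\in U\mid f(x)\leqslant c\},\qquad \Omega'=\{x\in U\mid f(x)<c\},\qquad \Omega^*=\{x\in\Omega'\mid g(x)=0\}.$$

The hypotheses on the function are:

(i) $\Omega$ is compact, and $f$ is continuous on it.

(ii) $f$ is twice continuously differentiable on the open set $\Omega'$, and $\|H(x)\|\leqslant\Lambda$ there for some $\Lambda>0$.

The openness of $\Omega'$ is implicit in the original statement and is used at the start of its proof. It cannot be omitted, as $f(x)=x$ on $U=[0,1]$ with $c=2$ shows.

From a point $x_0\in\Omega'$ with $g(x_0)\neq0$, and writing $g_k=g(x_k)$, the iterates are defined by

$$x_{k+1}=x_k-\alpha_kS_kg_k. \tag{1}$$

The matrices $S_k$ need not be symmetric or definite, and may depend in any way on the earlier steps. They are subject only to

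$$\rho\|g_k\|\leqslant\|S_kg_k\|\leqslant\sigma\|g_k\|, \tag{2}$$

$$|g_k^TS_kg_k|\geqslant\delta\|g_k\|\,\|S_kg_k\|, \tag{3}$$

for positive constants $\rho,\sigma,\delta$. For a fixed $\epsilon$ with $0<\epsilon<1$, the sufficient-decrease test is

$$f(x_k)-f(x_{k+1})\geqslant\epsilon\alpha_kg_k^TS_kg_k>0. \tag{4}$$

If some $g_k$ vanishes, the process has reached $\Omega^*$ and stops. Statements about a step therefore assume $g_k\neq0$, and statements about limits assume that the process does not stop.

## 3. Conditions for convergence

Write $d(x,\Omega^*)$ for the distance from $x$ to $\Omega^*$.

**Theorem 1:**

*Assume (i) and (ii), and let the matrices in (1) satisfy (2) and (3).*

*(a) At every step there is a finite non-zero $\alpha_k$ satisfying (4), namely the one given by the rule of Section 4. With this choice all the $x_k$ lie in $\Omega'$, and $d(x_k,\Omega^*)\to0$.*

*(b) The same conclusions about $(x_k)$ hold for every choice of the $\alpha_k$ which satisfies (4) and has $\inf|\alpha_k|>0$.*

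The proof is in Appendix 1. Part (a) is the theorem of Murtagh and Sargent, and part (b) covers the safeguard they use in practice, which is a lower bound on $\alpha_k$.

From (ii) the proof uses only that $f$ is continuously differentiable on the open set $\Omega'$, and it never uses the upper bound in (2). For part (a), the whole of (2) may be replaced by $S_kg_k\neq0$.

Some restriction is needed in part (b). The original proof passes from $|\alpha_k|\,\|g_k\|^2\to0$ to $g_k\to0$ on the ground that no $\alpha_k$ is zero (equations (3.11) and (3.12) there), and this inference can fail when the $\alpha_k$ tend to zero. The next theorem, which is not needed for Theorem 1, gives the exact restriction. It also shows that a positive lower bound can always be met.

**Theorem 2:**

*(a) Under the hypotheses of Theorem 1, the rule of Section 4 gives $\inf|\alpha_k|>0$.*

*(b) Theorem 1(b) remains true with $\inf|\alpha_k|>0$ replaced by $\sum|\alpha_k|=\infty$.*

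*(c) Given $0<\epsilon<1$ and non-zero numbers $\alpha_k$ with $\sum|\alpha_k|<\infty$, there are $f$, $x_0$ and $S_k$ satisfying (i), (ii) and (1) to (4) for which $d(x_k,\Omega^*)$ does not tend to zero.*

This is proved in Appendix 2. The failure of very short steps in (c) is a familiar phenomenon, and (b) can also be deduced from Theorem 3.4 of Khanh, Mordukhovich and Tran (2022). Our direct proof of (b) is a trapping argument of the kind used by Absil, Mahony and Andrews (2005).

## 4. Choice of step-length

Let $s_k$ be the sign of $g_k^TS_kg_k$, and let $u_k=-s_kS_kg_k/\|S_kg_k\|$ be the downhill unit vector along the search line. Condition (3) becomes

$$g_k^Tu_k\leqslant-\delta\|g_k\|<0. \tag{5}$$

Minimising $f$ along $u_k$ does not serve our purpose, since the resulting step can violate (4). For a strictly convex quadratic it does so whenever $\epsilon>\tfrac12$. We use instead

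$$F(x,u,t)=f(x+tu)-\epsilon t\,g(x)^Tu. \tag{6}$$

**Rule.** *Let $t_k$ minimise $F(x_k,u_k,t)$ over all $t\geqslant0$ with $x_k+tu_k\in\Omega$. Take $\alpha_k=s_kt_k/\|S_kg_k\|$, so that $x_{k+1}=x_k+t_ku_k$.*

The permitted values of $t$ need not form an interval. The segment from $x_k$ to $x_{k+1}$ may leave $\Omega$, or even $U$, without affecting the proof.

The rule calls for a global minimisation in one variable. Its purpose is to establish that suitable steps exist, and it is not proposed as an economical search procedure.

## 5. Discussion of earlier proofs

The proofs known to us which give both (4) and convergence follow one of three routes.

*Taylor expansion.* This is the route of Murtagh and Sargent. The remainder is bounded by means of $\Lambda$, and the segment is shown to stay in $\Omega'$, where that bound applies. This gives a range of acceptable $|\alpha_k|$ independent of $k$. Steps in that range which are bounded away from zero then give $g_k\to0$.

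*Backtracking* (Armijo, 1966; Bertsekas, 1999, Proposition 1.2.1). Along a subsequence approaching a non-stationary point, the steps are shown to tend to zero. One then returns to the last rejected trial step, applies the mean-value theorem to it, and passes to the limit.

*Curvature condition* (Wolfe, 1969). One first finds a step which satisfies both (4) and a condition on the slope at the new point. The steps are again shown to tend to zero along the subsequence, and this is set against the change in gradient which the second condition forces. Christianson (2009) gives a short proof in which the two conditions need not be met by the same step. Mannel (2024, Theorem 4.11) shows that continuity of the gradient is enough.

The third route is the closest to ours. Moré and Sorensen (1984) showed that a minimiser of (6) with value below $f(x_k)$ satisfies both of Wolfe's conditions, and Moré and Thuente (1994) built a search procedure on the same function. The shortest proof we can assemble from earlier work uses this observation for existence, followed by the limit argument just described. Appendix 1 shows that the curvature condition need never be derived, because the minimising property gives convergence directly. **Table 1** lists what each argument uses, with the third route taken in this shortest form.

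**Table 1**

| INGREDIENT | TAYLOR | BACKTRACKING | CURVATURE | THEOREM 1(a) |
|---|---|---|---|---|
| Hessian or Lipschitz bound | yes | no | no | no |
| Taylor or mean-value theorem | yes | yes | no | no |
| Derivatives along the search line beyond $x_k$ | yes | yes | yes | no |
| Estimate of the step-length | yes | yes | yes | no |
| The limit $f(x_k)-f(x_{k+1})\to0$ | yes | yes | yes | no |
| Convergent subsequence | points | points and directions | points | points and directions |

## 6. Conclusions

For a continuously differentiable function with a compact level set, and non-zero directions satisfying (3), the existence of suitable steps and their convergence have a single source. Along a downhill direction, the function (6) initially decreases. At an iterate this gives the sufficient-decrease test, and at a limit point it shows that the gradient vanishes.

The constants $\Lambda$ and $\sigma$ serve only to keep the $\alpha_k$ away from zero. The constant $\rho$ serves only to extend the conclusion to other steps which satisfy (4) and have $\sum|\alpha_k|=\infty$.

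## Appendix 1

### Proof of Theorem 1

Suppose that $x\in\Omega'$ and $g(x)^Tu<0$. At $t=0$ the function $F(x,u,t)$ has value $f(x)$ and derivative $(1-\epsilon)g(x)^Tu<0$. Since $\Omega'$ is open, there is therefore a $t>0$ with

$$x+tu\in\Omega',\qquad F(x,u,t)<f(x). \tag{1.1}$$

*Existence of the step.* Let $x_k\in\Omega'$. By (i), the rule minimises a continuous function over a compact set containing $0$, so $t_k$ exists. By (5) and (1.1) the minimum is less than $f(x_k)$. Hence $t_k>0$ and

$$f(x_k)-f(x_{k+1})>-\epsilon t_kg_k^Tu_k=\epsilon\alpha_kg_k^TS_kg_k>0.$$

Thus (4) holds and $x_{k+1}\in\Omega'$, so the construction can be repeated.

*Limit points.* For any steps satisfying (4), the values $f(x_k)$ decrease, so the sequence stays in $\Omega'$. By (i), each limit point $z$ lies in $\Omega$ and satisfies

$$f(z)\leqslant f(x_k)<c\quad\text{for all }k, \tag{1.2}$$

so that $z\in\Omega'$. It is enough to show that $g(z)=0$ for every such $z$. Indeed, by compactness, a subsequence keeping a positive distance from $\Omega^*$ would have a limit point outside $\Omega^*$.

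*Part (a).* Suppose that $g(z)\neq0$. Take a subsequence along which $x_k\to z$ and the unit vectors $u_k$ converge, say to $u$. From (5) we have $g(z)^Tu\leqslant-\delta\|g(z)\|<0$, so (1.1) supplies a fixed $t>0$ with $z+tu\in\Omega'$ and $F(z,u,t)<f(z)$.

Since $\Omega'$ is open and $f$ and $g$ are continuous on it, all large $k$ in the subsequence have $x_k+tu_k\in\Omega'$ and $F(x_k,u_k,t)<f(z)$. For such $k$, by (5), (6) and the definition of $t_k$,

$$f(x_{k+1})\leqslant F(x_k,u_k,t_k)\leqslant F(x_k,u_k,t)<f(z),$$

which contradicts (1.2).

*Part (b).* Conditions (2), (3) and (4) give

$$f(x_k)-f(x_{k+1})\geqslant\epsilon\delta\rho\,|\alpha_k|\,\|g_k\|^2. \tag{1.3}$$

The left-hand side tends to zero, because $f(x_k)$ is decreasing and bounded below. If $\inf|\alpha_k|>0$ it follows that $g_k\to0$, and so $g(z)=0$.

Q.E.D.

## Appendix 2

### Proof of Theorem 2

*Part (a).* The iterates lie in $K=\{x\in\Omega\mid f(x)\leqslant f(x_0)\}$, a compact subset of the open set $\Omega'$. Choose $r>0$ so that every ball of radius $r$ centred in $K$ lies in $\Omega'$, and let $G$ be the maximum of $\|g\|$ on $K$. By (2),

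$$t_k=|\alpha_k|\,\|S_kg_k\|\leqslant\sigma|\alpha_k|\,\|g_k\|. \tag{2.1}$$

If $t_k\geqslant r$, this gives $|\alpha_k|\geqslant r/(\sigma G)$.

Suppose instead that $t_k<r$, so that the segment from $x_k$ to $x_{k+1}$ lies in $\Omega'$. Since $t_k>0$ and $x_{k+1}\in\Omega'$, the minimum at $t_k$ is an interior one, and therefore $g_{k+1}^Tu_k=\epsilon g_k^Tu_k$. By (5), the mean-value theorem and (ii),

$$(1-\epsilon)\delta\|g_k\|\leqslant(g_{k+1}-g_k)^Tu_k\leqslant\Lambda t_k.$$

With (2.1) this gives $|\alpha_k|\geqslant(1-\epsilon)\delta/(\Lambda\sigma)$. In both cases,

$$|\alpha_k|\geqslant\min\left\{\frac{r}{\sigma G},\ \frac{(1-\epsilon)\delta}{\Lambda\sigma}\right\}>0. \tag{2.2}$$

*Part (b).* As in Appendix 1, it is enough to exclude a limit point $z\in\Omega'$ with $g(z)\neq0$. Given such a point, choose $m>0$ and an open ball $B\subset\Omega'$, with centre $z$ and radius $R$, on which $\|g\|\geqslant m$. By (1), (3) and (4),

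$$f(x_k)-f(x_{k+1})\geqslant\epsilon\delta m\,\|x_{k+1}-x_k\|\quad\text{whenever }x_k\in B. \tag{2.3}$$

Define

$$V_k=\|x_k-z\|+\frac{f(x_k)-f(z)}{\epsilon\delta m}.$$

If $V_k<R$, then $x_k\in B$ by (1.2), and $V_{k+1}\leqslant V_k$ by (2.3) and the triangle inequality. Now $V_k\to0$ along a subsequence converging to $z$. Hence $V_N<R$ for some $N$, and by induction $x_k\in B$ for all $k\geqslant N$. Summing (1.3) and using (1.2), we obtain

$$\epsilon\delta\rho m^2\sum_{k\geqslant N}|\alpha_k|\leqslant f(x_N)-f(z),$$

contrary to $\sum|\alpha_k|=\infty$.

*Part (c).* Put $\lambda=(1-\epsilon)/\sum|\alpha_k|$ and $a_k=\lambda|\alpha_k|$, so that $0<a_k<1-\epsilon$ and $\sum a_k=1-\epsilon$. On $U=E^1$ take

$$f(x)=\tfrac12\lambda x^2,\qquad c=\lambda,\qquad x_0=1,\qquad S_k=\operatorname{sign}\alpha_k.$$

Then (i), (ii), (2) and (3) hold with $\Lambda=\lambda$ and $\rho=\sigma=\delta=1$, and $\Omega^*=\{0\}$. Equation (1) reads $x_{k+1}=(1-a_k)x_k$, so

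$$x_k=\prod_{j<k}(1-a_j)\geqslant1-\sum_{j<k}a_j\geqslant\epsilon.$$

Moreover $\alpha_kg_k^TS_kg_k=\lambda a_kx_k^2>0$, and

$$f(x_k)-f(x_{k+1})=(1-\tfrac12a_k)\lambda a_kx_k^2\geqslant\epsilon\lambda a_kx_k^2.$$

Thus (4) holds at every step, while $d(x_k,\Omega^*)\geqslant\epsilon$ for all $k$.

Q.E.D.
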